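# A Coordinate-Difference Variance Reduction Algorithm for Finite Sums with Unknown Component Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zeroth-order variance reduction methods often access a component only through coordinate differences, and spend $d$ of them whenever that component is sampled. We ask how many such differences are needed when the $n$ components have unequal smoothness constants and only a bound $L$ on their mean is known. Let $K=L\Delta/\varepsilon^2$, where $\Delta$ bounds the initial gap. We propose an algorithm, ZO-SymSPIDER, that finds an $\varepsilon$-stationary point of a non-convex finite sum with $\tilde O(nd+d\sqrt nK+nd^{3/4}\sqrt K)$ coordinate differences. The first two terms match importance sampling with known constants. We prove that the third term is necessary up to logarithmic factors, already in logarithmic dimension. Its exponent $3/4$ is specific to coordinate differences: it becomes $1$ if they must be taken $d$ at a time, and $0$ if arbitrary function values are available.

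**Keywords:** Zeroth-order Algorithm; Coordinate Difference; Adaptive Sampling; Finite-sum Optimization; Lower Bound.

## 1. Introduction

Many learning problems minimize an average of losses whose derivatives cannot be computed. Variance reduction limits how often each loss must be visited. In 2017, Nguyen et al. [1] introduced a recursive gradient estimator. In 2018, Fang et al. [2] used it in SPIDER to reach an $\varepsilon$-stationary point with $O(n+\sqrt n\,\varepsilon^{-2})$ component gradients. Peng et al. [3] recently showed that this order is optimal even when all components share one smoothness constant. In 2019, Ji et al. [4] replaced each gradient by $d$ coordinate differences and matched the query complexity previously obtained with Gaussian directions.

Adaptive methods followed. In 2022, Kavis et al. [5] proposed AdaSPIDER, whose step size does not use the smoothness constant; see also [6, 7]. In 2023, Zhu and Zhang [8] combined AdaSPIDER with coordinate differences to obtain ZO-AdaSPIDER. They state a constant only for the average, but their variance estimate applies it to the sampled component as well.

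These methods sample uniformly, so they adapt to one constant at most. Suppose that the components have constants $L_i$ with mean $L$. Guarantees for uniform sampling involve the maximum or the root mean square of the $L_i$, and the latter can be $\sqrt nL$. The query bound then degrades to the $O(ndK)$ of gradient descent. When the $L_i$ are known, importance sampling [9, 10] needs $O(n+\sqrt nK)$ gradients [10], hence $O(nd+d\sqrt nK)$ partial derivatives. Methods that learn the sampling weights have been studied for convex problems [11, 12].

This suggests a question about the estimator of [8], which to our knowledge has not been considered. Its $d$ entries are separate queries, and an algorithm could take a few of them just to decide whether a component needs attention. *How many coordinate differences does it take to adapt to all $n$ constants?* One might expect no saving, since a change in a gradient can be confined to one unknown coordinate. Nevertheless, the symmetry of mixed differences gives a saving of $d^{1/4}$, and no more. Our contributions are as follows:

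1) We propose ZO-SymSPIDER, which uses $\tilde O(nd+d\sqrt nK+nd^{3/4}\sqrt K)$ coordinate differences without knowing any $L_i$. For $d\ge n$, this matches the bound for known constants up to logarithmic factors.

2) We prove that every randomized algorithm needs $\tilde\Omega(nd^{3/4}\sqrt K)$ coordinate differences, whatever base points and radii it chooses. This determines the complexity up to logarithmic factors for $\sqrt d\lesssim K\lesssim n/\sqrt d$, the whole range in which the third term dominates.

3) The same arguments show that single coordinate differences are polynomially stronger than whole coordinate estimators, and polynomially weaker than arbitrary function values.

Several ingredients come from earlier work. Powell and Toint [13] used symmetry to save differences when estimating sparse Hessians. Sampling coordinates by squared magnitude is standard in sublinear algorithms [14]. Nested and tree-structured gradient estimators appear in [15, 16], and per-component doubling of smoothness estimates appears in [11]. Our hard instance uses chains with random directions [17, 18] and a valley in a sloping background, in the spirit of [19]. The new elements are the test of Lemmas 1 and 2 and the construction that confines each hidden term to a few coordinates.

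Section 2 specifies the problem and the queries. Section 3 presents the algorithm and the assumptions. Section 4 proves the upper and lower bounds, and Section 5 concludes.

## 2. Problem Statement and the Notations

### 2.1. Problem Statement

We consider

$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

where the $f_i$ are smooth and possibly non-convex. An algorithm starts at the origin and must return a point $\hat x$ with $\mathbb E\|\nabla f(\hat x)\|\le\varepsilon$. The coordinate difference and the coordinate estimator of a function $g$ are

$$\hat\partial_k g(x)=\frac{g(x+\mu e_k)-g(x-\mu e_k)}{2\mu},\qquad \hat\nabla g(x)=\sum_{k=1}^d\hat\partial_kg(x)\,e_k.\tag{2}$$

If $\nabla g$ is $a$-Lipschitz, then $|\hat\partial_kg-\partial_kg|\le a\mu/2$.

A **coordinate query** chooses $i,k,x,\mu$ and returns the number $\hat\partial_kf_i(x)$. The two function values are not returned separately. In the lower bound we also allow $\mu=0$, which returns the partial derivative.

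ZO-AdaSPIDER belongs to this model. Between full passes, it draws $j$ uniformly and spends $2d$ coordinate queries on the update

$$v_t=v_{t-1}+\hat\nabla f_j(x_t)-\hat\nabla f_j(x_{t-1}).\tag{3}$$

### 2.2. Notations

The Euclidean norm and inner product are written $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. A function is $a$-smooth if its gradient is $a$-Lipschitz. The letters $c,C$ denote positive absolute constants that may change between occurrences. The symbols $\tilde O,\tilde\Omega$ hide powers of $\log(2ndK)$. Powers of two include $1$.

## 3. Algorithm Design and Assumptions

### 3.1. Algorithm Design

The algorithm is given $L,\Delta,\varepsilon$ and works with

$$F_i(x)=\frac{L}{n\varepsilon^2}f_i\Big(\frac{\varepsilon x}{L}\Big),\qquad F=\sum_{i=1}^nF_i.\tag{4}$$

Its target is then $\mathbb E\|\nabla F\|\le1$. For a sufficiently large absolute constant $C_0$, set

$$\lambda=\lceil C_0\log(2ndK)\rceil,\quad T=\lceil8K\rceil,\quad B=\max\Big\{\sqrt n,\frac nK\Big\},\quad\theta=\frac1B,$$

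$$\nu=\frac{\lambda d^{3/4}}{\sqrt K},\qquad\sigma=\frac1{2000\,dB},\qquad0<\mu\le\frac{\sigma}{2000\sqrt d\,TB}.\tag{5}$$

The main task is to test whether $\delta=\nabla g(y)-\nabla g(x)$ is large. Let $\xi$ be uniform on the sphere of radius $\sqrt d$. A natural statistic is

$$M(\xi)=\frac{g(y+\sigma\xi)-g(y)-g(x+\sigma\xi)+g(x)}{\sigma}\approx\langle\delta,\xi\rangle.\tag{6}$$

A few coordinate queries cannot evaluate (6), so we estimate it. The numerator is a change, along $w=y-x$, of a difference along $\xi$. It is equally a change, along $\xi$, of a difference along $w$. We use the second form.

Draw one vector $\xi$. Independently, draw points $p_1,\dots,p_s$ uniformly from the segment $[x,y]$ and indices $k_1,\dots,k_s$ with $\mathbb P(k_l=k)=w_k^2/\|w\|^2$. Define

$$Z_s=\frac1s\sum_{l=1}^s\frac{\|w\|^2}{w_{k_l}}\cdot\frac{\hat\partial_{k_l}g(p_l+\sigma\xi)-\hat\partial_{k_l}g(p_l)}{\sigma}.\tag{7}$$

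This costs $2s$ coordinate queries. Algorithm 1 starts from a random sample size and doubles it as long as the statistic remains large.

**Table 1.** Algorithm 1: Change test

> **Input:** Function $g$; points $x,y$; intensity $N>0$. Let $\bar d$ be the least power of two with $\bar d\ge d$.
>
> 1: Draw $U$ uniformly from $(0,1)$. If $x=y$ or $U>N$, return *no alarm*.
>
> 2: Let $s$ be the largest power of two with $s\le\min\{\bar d,N/U\}$.
>
> 3: **while** $s<\bar d$ **do**
>
> 4: &emsp;Compute $\lambda$ independent copies of $Z_s$.
>
> 5: &emsp;If all satisfy $|Z_s|<\theta/8$, return *no alarm*. Otherwise double $s$.
>
> 6: **end while**
>
> 7: Return *alarm*.

We also change the anchor in (3). Let $\tau_t$ be the largest power of two dividing $t$, and put $t^-=t-\tau_t$. Algorithm 2 updates $v_t$ from $v_{t^-}$ and maintains a smoothness estimate $\ell_i$ for every component.

**Table 2.** Algorithm 2: ZO-SymSPIDER

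> **Input:** The parameters in (5).
>
> **Output:** $\hat x=\varepsilon x_t/L$, with $t$ uniform in $\{0,\dots,T-1\}$.
>
> 1: Set $x_0=0$, $v_0=\sum_i\hat\nabla F_i(0)$, and $\ell_i=1/n$ for all $i$.
>
> 2: **for** $t=1,\dots,T$ **do**
>
> 3: &emsp;Set $x_t=x_{t-1}-v_{t-1}/(2\|v_{t-1}\|)$, with no move if $v_{t-1}=0$.
>
> 4: &emsp;**for** each $i$, using independent randomness, **do**
>
> 5: &emsp;&emsp;Run Algorithm 1 on $(F_i,x_{t^-},x_t,\nu\tau_t)$. Put $p_{i,t}=\min\{1,\lambda B\ell_i\tau_t\}$.
>
> 6: &emsp;&emsp;After an alarm, set $c_{i,t}=1$. Otherwise set $c_{i,t}=1/p_{i,t}$ with probability $p_{i,t}$, and $c_{i,t}=0$ with the remaining probability.
>
> 7: &emsp;&emsp;If $c_{i,t}\ne0$, compute $\hat\delta_{i,t}=\hat\nabla F_i(x_t)-\hat\nabla F_i(x_{t^-})$, and double $\ell_i$ if $\|\hat\delta_{i,t}\|>2\ell_i\tau_t$.
>
> 8: &emsp;**end for**
>
> 9: &emsp;Set $v_t=v_{t^-}+\sum_ic_{i,t}\hat\delta_{i,t}$.
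>
> 10: **end for**

### 3.2. Assumptions

**Assumption 1:** Each $f_i$ is $L_i$-smooth, and $\frac1n\sum_iL_i\le L$. The individual constants are not given to the algorithm.

**Assumption 2:** We have $f(0)-\inf f\le\Delta$, and $K=L\Delta/\varepsilon^2\ge1$.

Under these assumptions, $F$ is $1$-smooth and $F(0)-\inf F\le K$. Put $a_i=L_i/(nL)+1/n$. Then $F_i$ is $a_i$-smooth, $a_i\ge1/n$, and $\sum_ia_i\le2$.

## 4. Convergence Analysis

### 4.1. Important Lemmas

In Lemmas 1 and 2, $g$ is $a$-smooth with $a\le2$, and $0<\|y-x\|\le\tau$ with $1\le\tau\le T$. We write $\delta=\nabla g(y)-\nabla g(x)$ and $b=a\tau$, so that $\|\delta\|\le b$.

The variance bound in the first lemma contains a factor $d$, but the sample size needed to notice a change does not.

**Lemma 1:** Let $1\le s\le d$. Then $\mathbb EZ_s^2\le Cb^2d/s$. If moreover $\|\delta\|\ge\theta$ and $s\ge16b^2/\|\delta\|^2$, then

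$$\mathbb P(|Z_s|\ge\theta/8)\ge1/20.\tag{8}$$

**Proof:** Let $Y(\xi)$ be one summand of (7) with exact partial derivatives, and let $\bar Y(\xi)$ be the average of the $s$ summands. Since $\mathbb E[\|w\|^4/w_k^2]\le d\|w\|^2$, we have

$$\big(\mathbb E|Z_s-\bar Y(\xi)|^2\big)^{1/2}\le b\sqrt d\,\mu/\sigma\le\min\{b,\theta\}/1000.\tag{9}$$

For fixed $\xi$, averaging over the coordinate and the base point gives

$$\mathbb EY(\xi)=\frac1\sigma\int_0^1\langle\nabla g(x+uw+\sigma\xi)-\nabla g(x+uw),w\rangle\,du=M(\xi).$$

By smoothness,

$$|M(\xi)-\langle\delta,\xi\rangle|\le a\sigma d\le\min\{b,\theta\}/1000.\tag{10}$$

For any fixed vectors $\xi,\xi'$,

$$\mathbb E\big(Y(\xi)-Y(\xi')\big)^2\le\frac{\|w\|^2}{\sigma^2}\,\mathbb E\|\nabla g(p+\sigma\xi)-\nabla g(p+\sigma\xi')\|^2\le b^2\|\xi-\xi'\|^2.\tag{11}$$

Taking $\xi'=0$ shows that the variance of $\bar Y(\xi)$ given $\xi$ is at most $b^2d/s$. Together with (9), (10) and $\mathbb E\langle\delta,\xi\rangle^2=\|\delta\|^2$, this proves the first claim.

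For the second claim, put $e=\delta/\|\delta\|$, $\zeta=\langle e,\xi\rangle$ and $\xi'=\xi-2\zeta e$. We have $\mathbb E\zeta^2=1$ and $\mathbb E\zeta^4\le3$, so the Paley–Zygmund inequality gives $\mathbb P(|\zeta|\ge1/2)\ge3/16$.

Fix $\xi$ with $|\zeta|\ge1/2$, and evaluate $\bar Y(\xi)$ and $\bar Y(\xi')$ on the same samples. By (10), their difference has a mean of absolute value at least $1.9|\zeta|\|\delta\|$. By (11), its standard deviation is at most $2|\zeta|b/\sqrt s\le|\zeta|\|\delta\|/2$. By Chebyshev's inequality, its absolute value is at least $|\zeta|\|\delta\|\ge\theta/2$ with probability at least $2/3$.

Thus $\max\{|\bar Y(\xi)|,|\bar Y(\xi')|\}\ge\theta/4$ with overall probability at least $1/8$. The two variables have the same law, so $\mathbb P(|\bar Y(\xi)|\ge\theta/4)\ge1/16$. Now (9) and Chebyshev's inequality give (8). ∎

**Lemma 2:** The expected cost of Algorithm 1, including $2d$ further queries after an alarm, is at most $C\lambda^3(N+dBb)$. Suppose that $\|\delta\|\ge\theta$, and let $s_*$ be the least power of two with $s_*\ge\min\{d,16b^2/\|\delta\|^2\}$. Then

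$$\mathbb P(\text{alarm})\ge\big(1-(\lambda T)^{-2}\big)\min\{1,N/s_*\}.\tag{12}$$

**Proof:** For each power of two $s\le\bar d$, the initial size is at least $s$ with probability $\min\{1,N/s\}$. Size $s$ is reached either initially or after a large statistic at size $s/2$. By Lemma 1 and Markov's inequality, this has probability at most

$$N/s+C\lambda(Bb)^2d/s.$$

Reaching size $s$ costs at most $2\lambda s$ queries, and there are at most $\lambda$ sizes. The expected cost is therefore at most $C\lambda^3(N+d(Bb)^2)$. The cost is also always at most $8\lambda d$. The first bound proves the claim when $Bb\le1$, and the second proves it otherwise.

If the initial size is at least $s_*$, then (8) applies to every test performed. The conditional probability of no alarm is at most $\lambda(19/20)^\lambda\le(\lambda T)^{-2}$. ∎

**Lemma 3:** The sequence generated by Algorithm 2 satisfies

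$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|v_t-\nabla F(x_t)\|\le\frac14.\tag{13}$$

Moreover, $\ell_i\le2a_i$ throughout the run.

**Proof:** Put $\delta_{i,t}=\nabla F_i(x_t)-\nabla F_i(x_{t^-})$. Since $\|x_t-x_{t^-}\|\le\tau_t$, we have $\|\delta_{i,t}\|\le a_i\tau_t$. Also,

$$\|\hat\delta_{i,t}-\delta_{i,t}\|\le a_i\sqrt d\,\mu\le1/n\le\ell_i\tau_t.$$

A doubling therefore implies $\ell_i<a_i$ just beforehand. Hence $\ell_i\le2a_i$ always, and $\ell_i$ doubles at most $\log_2(4n)\le\lambda$ times. Conversely, computing an increment with $\|\delta_{i,t}\|>3\ell_i\tau_t$ always causes a doubling.

Let $I(t)$ consist of the positive members of the sequence $t,t^-,(t^-)^-,\dots$. Then $|I(t)|\le1+\log_2T\le\lambda$, and $u\in I(t)$ exactly when $u\le t<u+\tau_u$. Telescoping gives

$$v_t-\nabla F(x_t)=\sum_{u\in I(t)}\sum_i(c_{i,u}-1)\delta_{i,u}+r_t,\tag{14}$$

where $r_t$ collects the finite-difference errors. Each $c_{i,u}$ is nonnegative with conditional mean $1$, so $\mathbb E\|r_t\|\le2(2+\log_2T)\sqrt d\,\mu\le10^{-3}$.

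We split the pairs $(i,u)$ into three classes, using the value of $\ell_i$ before step $u$. The class is determined before the random choices of that step. Within each class, the summands of (14) are thus orthogonal martingale differences. Let $E_t^1,E_t^2,E_t^3$ be the three sums. Below we drop the indices $(i,u)$ and condition on the past. We use

$$\mathbb E(c-1)^2\le p^{-1}\mathbf 1_{\{p<1\}},\qquad\mathbb E|c-1|\le2\,\mathbb P(\text{no alarm}).$$

*Class 1: $\|\delta\|\le3\ell\tau$.* If $p<1$, then $\|\delta\|^2/p\le9/(\lambda B)^2$. Since $B^2\ge n$,

$$\mathbb E\|E_t^1\|^2\le9/\lambda.\tag{15}$$

*Class 2: $3\ell\tau<\|\delta\|\le\theta$.* A doubling occurs with probability at least $p$. If $p<1$, then $p\ge\lambda B\tau/n$. Using $\|\delta\|^2\le a\tau/B$ and $n^2/B^3\le K$, we obtain

$$\frac{\tau\|\delta\|^2}{p}\le\frac{an^2}{\lambda^2B^3}\,p\le\frac{aK}{\lambda^2}\,\mathbb P(\text{doubling}).$$

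Each pair enters (14) for at most $\tau$ values of $t$, and each $\ell_i$ doubles at most $\lambda$ times. Therefore

$$\sum_{t<T}\mathbb E\|E_t^2\|^2\le2K/\lambda.\tag{16}$$

*Class 3: $\|\delta\|>\max\{3\ell\tau,\theta\}$.* Every alarm causes a doubling. We claim that

$$2\tau\|\delta\|\,\mathbb P(\text{no alarm})\le\frac{64aK}{\lambda^2}\,\mathbb P(\text{alarm}).\tag{17}$$

Let $N=\nu\tau$. If $N\ge s_*$, then (12) bounds the left side by $2a/\lambda^2$ and gives $\mathbb P(\text{alarm})\ge1/2$, so (17) holds. If $N<s_*$, then $\mathbb P(\text{alarm})\ge N/(2s_*)$. Moreover,

$$s_*^2\le4\min\{d,16b^2/\|\delta\|^2\}^2\le16\,d^{3/2}\,\frac{a\tau}{\|\delta\|}.$$

By the choice of $\nu$, this gives $\tau\|\delta\|\le16aK\lambda^{-2}(N/s_*)^2$, and (17) follows again. Summing as in Class 2 yields

$$\sum_{t<T}\mathbb E\|E_t^3\|\le128K/\lambda.\tag{18}$$

By (15), (16), (18) and Jensen's inequality, the left side of (13) is at most $3.5/\sqrt\lambda+16/\lambda+10^{-3}$. This is below $1/4$ for $\lambda\ge400$. ∎

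### 4.2. Convergence Analysis

**Theorem 1:** Under Assumptions 1 and 2, ZO-SymSPIDER returns $\hat x$ with $\mathbb E\|\nabla f(\hat x)\|\le\varepsilon$. Its expected number of coordinate queries is

$$O\Big(\big(nd+d\sqrt n\,K+nd^{3/4}\sqrt K\big)\log^5(2ndK)\Big).\tag{19}$$

**Proof:** For $v\ne0$ and any vector $h$, we have $\langle h,v/\|v\|\rangle\ge\|h\|-2\|v-h\|$. Since $F$ is $1$-smooth,

$$F(x_{t+1})\le F(x_t)-\tfrac12\|\nabla F(x_t)\|+\|v_t-\nabla F(x_t)\|+\tfrac18.$$

This also holds when $v_t=0$. Summing and applying Lemma 3 gives

$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(x_t)\|\le\frac{2K}{T}+\frac12+\frac14\le1,$$

which is the stated accuracy by (4).

Initialization costs $nd$ queries. By Lemma 2 and $\ell_i\le2a_i$, the pair $(i,t)$ costs at most $C\lambda^3\tau_t(\nu+dBa_i)$ in expectation. Since $\sum_{t\le T}\tau_t\le\lambda T$, the total is at most $nd+C\lambda^4T(n\nu+dB)$. Substituting (5) gives (19). ∎

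For comparison, we record what the same proof gives for two other kinds of access.

**Corollary 1:** The same accuracy is attained with $\tilde O(nd+d\sqrt nK+nd\sqrt K)$ coordinate queries made only as whole estimators $\hat\nabla f_i$. It is also attained with $\tilde O(nd+d\sqrt nK+n\sqrt K)$ unrestricted function values.

**Proof:** Take $\nu=\lambda/\sqrt K$ and replace Algorithm 1 as follows. In the first case, raise an alarm with probability $\min\{1,N\}$, at expected cost at most $2dN$.

In the second case, with probability $\min\{1,N\}$, evaluate $\lambda$ independent copies of (6). Raise an alarm if one of them has absolute value at least $\theta/8$. By (10), the expected cost is at most $C\lambda(N+d\min\{1,(Bb)^2\})$. If $\|\delta\|\ge\theta$, each copy raises the alarm with probability at least $3/16$.

In both cases (12) holds with $s_*=1$. Since $\tau\|\delta\|\le a\tau^2=aKN^2/\lambda^2$, inequality (17) remains valid. The rest of the proof is unchanged. ∎

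### 4.3. Lower Bound

The hard instance is a chain of $m$ links. Each link depends on one hidden term, which belongs to one component and involves only one of $D$ small groups of coordinates. All $D$ groups move together along the chain, so the motion does not reveal the relevant group. Each group then moves only $D^{-1/2}$ per link, which multiplies the curvature of the hidden term by $\sqrt D$. We will obtain $K\asymp m^2\sqrt D$ and a cost of order $nD$ per link.

We begin with an elementary fact about the $1$-Lipschitz map $\pi(y)=y/\sqrt{1+\|y\|^2}$. Its second derivative is bounded independently of the dimension.

**Lemma 4:** Let $u$ be a unit vector, $z(y)=\langle u,\pi(y)\rangle$, $\kappa\ge4$, and $h=y-\kappa\nabla z(y)$. If $\|h\|<1/4$, then $z(y)>1/2$, and the part of $y$ orthogonal to $u$ has norm at most $\|h\|$.

**Proof:** Put $w=\sqrt{1+\|y\|^2}$ and $\Lambda=\kappa/w$. Then $h=w\pi-\Lambda(u-z\pi)$, so

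$$\langle h,u\rangle=wz-\Lambda(1-z^2),\qquad\langle h,\pi\rangle=w\|\pi\|^2-\Lambda z(1-\|\pi\|^2).$$

Suppose that $z\le1/2$. There are three cases.

- If $\|y\|\le1$, then $w\le\sqrt2$ and $z^2\le1/2$, so $-\langle h,u\rangle\ge1/\sqrt2$.
- If $\|y\|>1$ and $z\le0$, then $\langle h,\pi\rangle\ge w/2$.
- If $\|y\|>1$ and $z>0$, the first identity gives $\Lambda\le\frac43(w/2+\|h\|)$. The second gives $\|h\|\ge w/2-\Lambda/4$. Hence $\|h\|\ge w/4$.

Each case contradicts $\|h\|<1/4$. Finally, the parts orthogonal to $u$ satisfy $h^\perp=(1+\Lambda z/w)y^\perp$. ∎

**Variables.** Fix positive integers $m,r,J$, and put $\eta=2^{-J}$ and $D=4^J$. A *register* $P$ is a group of $r$ coordinates with a scale $\rho_P$. Its *reading* in a unit direction $u\in\mathbb R^r$ is

$$z(P,u)=\langle u,\pi(P/\rho_P)\rangle\in(-1,1).$$

The variables are a scalar $\omega$ and three banks of registers. Each bank contains:

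- a master $X$ of scale $1$;
- relays $R^0,\dots,R^{J-1}$, where $R^l$ has scale $\rho_l=2^l\eta$;
- $D$ sensors $(Y^b,V^b)$, $1\le b\le D$, whose registers have scale $\eta$.

This takes at most $10rD$ coordinates. Any remaining coordinates are unused. A subscript $j$ on a register refers to bank $j\bmod3$. We put $R_j^J=X_{j+1}$ and $\rho_J=1$.

**Links.** Choose unit vectors $u_1,\dots,u_{m+1}$ and pairs $(i_j,b_j)\in\{1,\dots,n\}\times\{1,\dots,D\}$ for $1\le j\le m$. Fix a smooth nondecreasing function $\psi$ that equals $0$ on $(-\infty,1/8]$ and $1$ on $[1/4,\infty)$. Write $z_j=z(X_j,u_j)$ and $W_0=1+z_1$. For $1\le j\le m$, define

$$\Gamma_j^0=\psi\Big(\sum_{b=1}^D\psi\big(z(V_j^b,u_{j+1})\big)\Big),\qquad\Gamma_j^l=\psi\big(z(R_j^{l-1},u_{j+1})\big)\quad(1\le l\le J),$$

$$W_j=\big(\psi(z_j)+\psi(z_{j+1})\big)(1+z_j)+\sum_{l=0}^J\rho_l\,\Gamma_j^l\,\big(1+z(R_j^l,u_{j+1})\big),\tag{20}$$

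$$H_j=-4\eta\,\psi\big(z(Y_j^{b_j},u_j)\big)\big(1+z(V_j^{b_j},u_{j+1})\big).\tag{21}$$

Note that $0\le W_j\le8$. The hidden term $H_j$ depends on one sensor only.

**Objective.** Fix the following smooth functions, with first and second derivatives bounded by absolute constants:

- $\gamma:\mathbb R\to[0,1]$, equal to $1$ on $[0,1]$ and to $0$ outside $(-1/2,3/2)$;
- a nondecreasing $\phi\le m+2$ with $\phi(\omega)=\omega$ for $\omega\le m+1$;
- a nonnegative partition of unity $\alpha_0,\dots,\alpha_{m+1}$, where $\alpha_j$ vanishes on $(-\infty,j-1]$ if $j\ge1$ and on $[j+1,\infty)$ if $j\le m$.

Put $\chi_0=1$ and $\chi_j=\psi(z_j/2)$ for $j\ge1$. Set $C_1=1600\|\psi'\|_\infty$, $S=100(C_1+1)$ and $A=1+64\|\gamma'\|_\infty$. We require $\eta\le1/(100C_1)$, which means that $D$ exceeds an absolute constant. Define

$$G^0=\sum_P\frac{\|P\|^2}{2\rho_P}+\frac S{2\eta}\sum_{\text{banks}}\sum_{b=1}^D\|Y^b-\eta X\|^2-4\sum_{j=0}^m\gamma(\omega-j)W_j+A\Big(\omega-2\phi(\omega)\sum_{j=0}^{m+1}\alpha_j(\omega)\chi_j\Big),\tag{22}$$

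where $P$ ranges over all registers except the $Y^b$. The components and their average are

$$G_i=G^0+n\sum_{j:\,i_j=i}H_j,\qquad G=G^0+\sum_{j=1}^mH_j.\tag{23}$$

**Lemma 5:** There is an absolute constant $C_2$ such that $G(0)-\inf G\le C_2m$ and the smoothness constants of the $G_i$ have mean at most $C_2m\sqrt D$.

**Proof:** We have $G(0)\le0$. The first two terms of (22) are nonnegative. At most two of the factors $\gamma(\omega-j)$ are nonzero at any point, so the third term is at least $-64$. The fourth is at least $-2A(m+2)$, and $\sum_jH_j\ge-8m$. This proves the gap bound.

The quadratic terms have Hessian norm $O(1/\eta)$, because $\eta^2D=1$. The fourth term is linear for $\omega\le0$ and has Hessian norm $O(m)$ elsewhere.

Next consider $\Gamma_j^0$ as a function of the variables $V_j^b/\eta$, and let $\Sigma$ be its inner sum. Since $\psi\ge0$, we have $(\psi')^2\le2\|\psi''\|_\infty\psi$, so $\|\nabla\Sigma\|^2\le C\Sigma$. The Hessian of $\Sigma$ is block diagonal with bounded blocks. The derivatives of the outer $\psi$ vanish when $\Sigma\ge1/4$. Hence $\Gamma_j^0$ has first and second derivatives bounded uniformly in $D$.

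It follows that the $l$-th summand of (20) has gradient norm $O(1)$ and Hessian norm $O(1/\rho_l)$. Summing over $l$ shows that $G^0$ is $C(m+\sqrt D)$-smooth. Each $H_j$ is $C\sqrt D$-smooth, and (23) gives the bound on the mean. ∎

**Lemma 6:** Suppose that $|\langle u_j,u_l\rangle|\le1/200$ for all $j\ne l$. Then every point with $\|\nabla G\|\le1/100$ satisfies $z_{m+1}>1/4$.

**Proof:** Fix such a point.

*Step 1: the sensors follow their master.* A vector of norm at most $1$ has inner product at least $1/10$ with at most $200$ of the $u_j$. Indeed, summing $N$ such directions gives $N^2/100\le N+N^2/200$.

Call $H_j$ *active* if $z(Y_j^{b_j},u_j)\ge1/8$. An inactive term vanishes near the point. An active term has a gradient of norm at most $8\|\psi'\|_\infty$ in its $Y$ register. In any one bank,

$$S(Y^b/\eta-X)=\nabla_{Y^b}G-\nabla_{Y^b}\sum_jH_j.\tag{24}$$

At most $200$ terms are active at one sensor. By (24) and the choice of $S$,

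$$\|Y^b/\eta-X\|\le1/100\quad\text{for every }b.\tag{25}$$

Every active term of the bank therefore has $z(X,u_j)\ge1/10$, so at most $200$ terms are active in the whole bank. By (24), the second term of (22) contributes to $\nabla_XG$ a vector of norm

$$\eta\Big\|\sum_bS(Y^b/\eta-X)\Big\|\le\eta\sqrt D\,\|\nabla G\|+\eta C_1\le1/50.\tag{26}$$

*Step 2: for $\omega\in[j,j+1]$ with $0\le j\le m$, the values $\chi_j,\chi_{j+1}$ are both $0$ or both $1$.* First let $j\ge1$. By the supports of $\gamma$ and the $\alpha_l$, the last two terms of (22) read $X_j$ only in direction $u_j$. They read $X_{j+1}$, the $R_j^l$ and the $V_j^b$ only in direction $u_{j+1}$. These terms and the hidden terms are nonincreasing in every reading.

Consider one of these registers $P$, and suppose that any active hidden term reads it in the same direction. Apart from the contribution (26) for a master, $\nabla_PG$ has the form $y-\kappa\nabla z(y)$, with $y=P/\rho_P$ and $\kappa\ge0$. This vector has norm at most $3/100$. Lemma 4 therefore applies whenever a single term contributes at least $4$ to $\kappa$.

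If $z_j,z_{j+1}\le1/4$, then $\chi_j=\chi_{j+1}=0$. Otherwise the first term of (20) gives $\kappa\ge4$ for $X_j$. Hence $z_j>1/2$, and $X_j$ is within $3/100$ of the line through $u_j$. By (25),

$$z(Y_j^{b_j},u_j)>\frac14,\qquad z(Y_j^{b_j},u_l)\le\frac1{200}+\frac4{100}<\frac18\quad(l\ne j).$$

Thus $H_j$ is the only active term at this sensor, and it gives $\kappa\ge4$ for $V_j^{b_j}$. The reading of that register exceeds $1/2$, so $\Gamma_j^0=1$. Applying Lemma 4 successively to $R_j^0,\dots,R_j^J$ gives $z_{j+1}>1/2$. Therefore $\chi_j=\chi_{j+1}=1$.

For $j=0$, the term $W_0$ gives $\kappa\ge4$ for $X_1$. The same reasoning yields $\chi_1=1=\chi_0$.

*Step 3: the derivative in $\omega$.* For $0\le\omega\le m+1$, Step 2 shows that the last term of (22) has derivative $A$ or $-A$ in $\omega$. For $\omega<0$, this derivative is $-A$. For $\omega>m+1$ and $z_{m+1}\le1/4$, it is $A$. The other terms contribute at most $64\|\gamma'\|_\infty=A-1$ in absolute value. In each of these cases $|\partial_\omega G|\ge1$, which is a contradiction. ∎

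**Theorem 2:** There are absolute constants $c,C>0$ with the following property. Let $d\ge C\log(2ndK)$. Consider any randomized algorithm that knows $L,\Delta,\varepsilon$ and achieves $\mathbb E\|\nabla f(\hat x)\|\le\varepsilon$ on all instances satisfying Assumptions 1 and 2.

(a) If $K\ge C\sqrt d$ and the algorithm uses coordinate queries, then on some instance their expected number is at least

$$c\,n\Big(\frac d{\log(2ndK)}\Big)^{3/4}\sqrt K.\tag{27}$$

(b) If $K\ge C$ and each oracle call returns up to $2d$ values of one component, then on some instance the expected number of calls is at least $cn\sqrt K$.

**Proof:** Take $r=\lceil C_3\log(2ndK)\rceil$, with $C_3$ sufficiently large. In (a), let $D$ be the largest power of four with $10rD\le d$. In (b), let $D$ be the least power of four satisfying the requirement on $\eta$. Put

$$m=\Big\lfloor\frac{\sqrt K}{200C_2D^{1/4}}\Big\rfloor\ge1,\qquad\beta=\frac{\Delta}{200\,\varepsilon C_2m},\qquad f_i(x)=200\,\varepsilon\beta\,G_i(x/\beta).$$

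By Lemma 5, both assumptions hold for every choice of directions and pairs. Choose all of them independently and uniformly.

In (a), say that a query *hits* link $j$ if its component is $i_j$ and its coordinate lies in the sensor of $H_j$. Put $N_0=nD$. In (b), a call hits link $j$ if its component is $i_j$, and we put $N_0=n$. An answer does not depend on $H_j$ unless the query hits link $j$. In (a), this holds for every radius, because $H_j$ cancels from any difference along a coordinate outside its sensor.

Suppose that the expected number of queries is at most $N_0m/400$ on every instance. Stop the algorithm if it attempts more than $Q=N_0m/40$ queries, and let it output the origin in that case. This changes its output with probability at most $1/10$.

Run the stopped algorithm against the following surrogate oracle, which starts in stage $1$. In stage $j$, it replaces by zero every factor $\psi(z(P,u_l))$ and every $\chi_l$ with $l>j$. After answering a query that hits link $j$, it passes to stage $j+1$. Stage $m+1$ is final.

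By (20)–(23), the only remaining term in stage $j\le m$ that involves $u_{j+1}$ is $H_j$, and no remaining term involves a later direction or pair. This has two consequences.

First, until a hit occurs, the answers in stage $j$ do not depend on $(i_j,b_j)$. The stage therefore ends within $N_0/20$ queries with probability at most $1/20$. Completing all $m$ stages within $Q$ queries requires at least $m/2$ such short stages. By Markov's inequality, this has probability at most $1/10$.

Second, conditionally on the transcript in stage $j$, the directions $u_l$ with $l>j$ remain uniform. For a fixed vector $y$ of norm at most $1$, the standard spherical cap bound is $\mathbb P(\langle u_l,y\rangle\ge t)\le e^{-rt^2/2}$. There are at most $2dQ+1$ evaluation and output points, at most $d$ registers, and $m+1$ directions. For large $C_3$, a union bound shows that the following two statements hold together with probability at least $9/10$:

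- at every point chosen in a stage $j$, all readings in directions $u_l$ with $l>j$ are below $1/8$;
- $|\langle u_j,u_l\rangle|\le1/200$ for all $j\ne l$.

On this event, the surrogate and true transcripts agree, by induction on the queries. Hence, with probability at least $7/10$, the directions satisfy the hypothesis of Lemma 6 and the output of the original algorithm has $z_{m+1}<1/8$. Lemma 6 then gives $\|\nabla f(\hat x)\|>2\varepsilon$.

By averaging, some fixed instance has $\mathbb E\|\nabla f(\hat x)\|>\varepsilon$, which is a contradiction. The expected cost therefore exceeds $N_0m/400$ on some instance. Substituting $m$ and $D$ proves both parts. ∎

Table 3 collects the results. Its middle column is the term added to $nd+d\sqrt nK$ when the constants are unknown, and each entry is tight up to logarithmic factors under the conditions of Theorem 2. The last column gives the order of the largest ratio of this term to $nd+d\sqrt nK$, which occurs at $K=\sqrt n$.

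**Table 3.** Cost of unknown component smoothness

| Access to a component | Additional queries | Largest relative cost |
|---|---|---|
| Whole coordinate estimators, as in (3) | $nd\sqrt K$ | $n^{1/4}$ |
| **Single coordinate differences** | $nd^{3/4}\sqrt K$ | $(n/d)^{1/4}$ |
| Arbitrary function values | $n\sqrt K$ | $n^{1/4}/d$ |

## 5. Conclusion

We determined, up to logarithmic factors, the additional cost of unknown component smoothness for methods built from coordinate differences. It is $nd^{3/4}\sqrt K$. ZO-SymSPIDER attains this cost by exchanging the two directions of a mixed difference, and a chain whose hidden terms each involve few coordinates shows that no algorithm does better. The algorithm assumes exact function values and known bounds $L$ and $\Delta$. Our lower bound concerns only the third term of (19), and we have not optimized the logarithmic factors.
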